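# Consistent Additive Linkages: A Converse to Agglomerative Info-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which proximity measures make divisive and agglomerative clustering of finite-valued random variables agree, when one step may split or merge any number of clusters. The measure is assumed to add over independent sources, to vanish on independent clusters, and to be positive on a shared bit. Suppose that it sees each cluster only as a single random variable, and that the two algorithms return the same hierarchy whenever there are no ties. We prove that it is then a multiple of the normalized total correlation, so that the hierarchy is the info-clustering solution. If the measure may also look inside the clusters, the algorithms return the same dendrogram under all tie-breaking rules exactly when it is a submodular dependence term divided by a convex size normalization. If only binary steps are allowed, no such measure makes them agree. We also show that the multivariate mutual information is the only extension of Shannon's mutual information that obeys a grouping rule and two inequalities for independent sources.

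**Index Terms**

multivariate mutual information; total correlation; hierarchical clustering; axiomatic characterization; principal sequence of partitions

## I. Introduction

A measure of proximity between clusters, or *linkage*, can build a hierarchy in two ways. One may start from singletons and repeatedly merge the closest clusters, or start from the whole set and repeatedly make the weakest split. Single linkage gives the same answer in both directions, but other familiar linkages do not. Chan, Al-Bashabsheh and Zhou [1] asked whether this agreement can be kept while capturing higher-order dependence, and showed that it can. Merging by the normalized version of Watanabe's total correlation [2] and splitting by the multivariate mutual information (MMI) [3] both produce the info-clustering solution [4], which is the principal sequence of partitions (PSP) [5] of the entropy function.

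This example leaves the converse open. As noted in [1, Remark 1], other information measures also define hierarchies. One could replace Shannon entropy by a Rényi quantity, use a common information, or normalize by the cluster sizes. Which of these choices keep the two algorithms in agreement?

We answer this question for finite-valued random variables and *admissible* linkages, meaning those that add over independent sources, vanish on independent clusters, and are positive on a shared bit.

1. If the linkage depends only on the joint distribution of the clusters, each regarded as one variable, then agreement on inputs without ties forces the normalized total correlation (Theorem 4.1). No continuity, nonnegativity, data processing inequality or chain rule is assumed. Shannon entropy is part of the conclusion.
2. If the linkage may depend on the individual variables, and hence on the cluster sizes, then agreement under all tie-breaking rules forces a weighted PSP of a submodular function (Theorem 4.2). The possible weights are exactly the positive, non-increasing, convex functions of the cluster size.
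3. Agreement is impossible if only binary merges and splits are allowed (Theorem 4.4).

The same method characterizes the MMI without reference to an algorithm (Theorem 4.5).

The proofs probe the linkage with bits shared by pairs of variables, as in the pairwise independent network model [6]. We tune the numbers of bits until the best partial merge and the best partial split have the same value. At such a point, agreement of the algorithms determines the value of the full merge. These identities yield first a chain rule and then the entire linkage.

Earlier characterizations in hierarchical clustering concern pairwise dissimilarities. Jardine and Sibson [7] and Carlsson and Mémoli [8] characterize single linkage. Ackerman and Ben-David [9] characterize binary agglomerative methods and show that none simulates certain divisive methods, including bisecting $k$-means. Kuroda et al. [10] study hierarchical versions of Kleinberg's axioms, in which "consistency" has a different meaning from ours.

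In information theory, the MMI has an axiomatic formulation through the mutually correlative property of [3], and Fullwood [11] characterizes bivariate mutual information by Faddeev-type axioms. Kraskov et al. [12] use the grouping rule of mutual information to motivate a clustering algorithm, whereas we derive that rule from the behavior of the algorithms. Our final identification of entropy uses the theorem of Aczél, Forte and Ng [13]. We know of no earlier converse to the duality in [1].

Section II formulates the problem. Section III collects the facts needed about ratio linkages and entropy. Section IV states the main results and Section V concludes. The proofs are in the appendices.

## II. Problem formulation

A *source* $z=\mathsf Z_V=(\mathsf Z_i\mid i\in V)$ is a finite collection of jointly distributed, finite-valued random variables. The *superposition* $z+z'$ of two sources on $V$ has components $(\mathsf Z_i,\mathsf Z'_i)$, where $\mathsf Z_V$ and $\mathsf Z'_V$ are independent. The *key* $e_{ij}$ is the source in which $\mathsf Z_i=\mathsf Z_j$ is a uniform bit and all other variables are constant.

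A *family* $\mathcal P$ is a set of at least two disjoint non-empty subsets of $V$, called *blocks*. Its *block variables* are $\mathsf Z_C$ for $C\in\mathcal P$. Subfamilies also have at least two blocks. For a set function $f$ and a sequence $g$, write

$$\Delta f(\mathcal P):=\sum_{C\in\mathcal P}f(C)-f\big(\textstyle\bigcup\mathcal P\big),\qquad \Delta g(\mathcal P):=\displaystyle\sum_{C\in\mathcal P}g(|C|)-g\big(|\textstyle\bigcup\mathcal P|\big). \tag{2.1}$$

Let $h(C):=H(\mathsf Z_C)$, in bits. The normalized total correlation of the block variables and the MMI are

$$I_{\mathcal P}:=\frac{\Delta h(\mathcal P)}{|\mathcal P|-1},\qquad I(\mathsf Z_C):=\min_{\mathcal P:\ \bigcup\mathcal P=C}I_{\mathcal P}. \tag{2.2}$$

We write $J_{\mathrm T}(\mathsf Z_C)$ for $I_{\mathcal P}$ when $\mathcal P$ consists of the singletons of $C$.

**Proposition 2.1 ([1, Theorem 5.1])** *The maxima of $I(\mathsf Z_C)$ and of $J_{\mathrm T}(\mathsf Z_C)$ over $C\subseteq V$ with $|C|\ge2$ are equal.* □

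A *linkage* $L$ assigns a real number $L_z(\mathcal P)$ to every source and family. This number depends only on $\mathcal P$ and the distribution of $\mathsf Z_{\bigcup\mathcal P}$. It is unchanged by renaming the indices, or by relabeling the values of a variable one-to-one on its support. We drop $z$ when it is clear and write $L(A,B)$ for $L(\{A,B\})$, and similarly for more blocks.

**Definition 2.2** A linkage is *admissible* if

- **(A1)** $L_{z+z'}(\mathcal P)=L_z(\mathcal P)+L_{z'}(\mathcal P)$;
- **(A2)** $L_z(\mathcal P)=0$ when the block variables are mutually independent, and $L_{e_{ij}}(\mathcal P)>0$ when $i$ and $j$ lie in different blocks of $\mathcal P$.

It is *intrinsic* if it depends only on the joint distribution of the block variables, up to reordering them and relabeling their values. It is *monotone* if adding an index outside $\bigcup\mathcal P$ to a block never decreases it. □

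A linkage drives two algorithms.

- The *agglomerative* algorithm starts from the singletons. It merges a subfamily of the current partition that has maximum linkage, and repeats until one block remains.
- The *divisive* algorithm starts from $V$. It splits each non-singleton cluster $C$ into a family of minimum linkage among those with union $C$.

The *hierarchy* of a run is the set of clusters that it forms. The *height* of a non-singleton cluster is the linkage of the family of its children. The *dendrogram* maps each pair $i\ne j$ to the height of the smallest cluster containing both.

**Definition 2.3** A linkage is *consistent* if the two algorithms return the same hierarchy on every source for which distinct families have distinct linkages. It is *strongly consistent* if, on every source, all runs of both algorithms return the same dendrogram, however ties are broken. □

A family is determined by the set of pairs of indices that lie in different blocks of it. So when all linkages are distinct, the level sets of the dendrogram determine the hierarchy. Thus strong consistency implies consistency.

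**Example 1** Let $z=6e_{12}+3e_{13}+2e_{23}$. Let $L$ be the mutual information for two blocks and $\theta$ times the total correlation for three. The pairs have linkages $6,3,2$, the bipartitions have $5,8,9$, and the three singletons have $11\theta$. Ties aside, agglomeration forms $\{1,2\}$ iff $11\theta<6$, and division forms it iff $11\theta>5$. The algorithms therefore disagree for $\theta=1$ and for $\theta=1/3$. They agree for $\theta=1/2$, the normalization in (2.2). □

## III. Ratio linkages and entropy

Call $g:\{1,2,\dots\}\to\mathbb R$ a *size weight* if it is positive, non-increasing and convex. For a size weight, $\Delta g>0$ on every family. Consider the ratio

$$R(\mathcal P):=\frac{\Delta f(\mathcal P)}{\Delta g(\mathcal P)},\qquad \rho(C):=\min_{\mathcal P:\ \bigcup\mathcal P=C}R(\mathcal P). \tag{3.1}$$

For $f=h$ and $g\equiv1$, these are $I_{\mathcal P}$ and $I(\mathsf Z_C)$. The next proposition extends the duality of [1], [4] and the PSP of [5] to general size weights. It is the easy direction of our classification.

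**Proposition 3.1** *Let $f$ be submodular with $f(\emptyset)=0$, and let $g$ be a size weight. Then $R$ is monotone, and:*

1. *If $B\subseteq C$ is split by a family attaining $\rho(C)$, then $\rho(B)\le\rho(C)$.*
2. *Every run of either algorithm has the dendrogram $u(i,j):=\max\{\rho(B)\mid i,j\in B\subseteq V\}$.*
3. *Let $\gamma\in\mathbb R$. Among the partitions of $V$ minimizing $\sum_C[f(C)-\gamma g(|C|)]$, take one with the most blocks. Then $i$ and $j$ share a block iff $u(i,j)>\gamma$.* □

PROOF See Appendix A. ■

We also need a classical characterization. Let $H_0(\mathsf X)$ be the logarithm of the size of the support of $\mathsf X$.

**Proposition 3.2 ([13])** *Let $\Phi$ be a real function of finite-valued random variables that depends only on the multiset of nonzero probabilities. Suppose that $\Phi((\mathsf X,\mathsf Y))\le\Phi(\mathsf X)+\Phi(\mathsf Y)$, with equality when $\mathsf X$ and $\mathsf Y$ are independent. Then $\Phi=cH+c'H_0$ for constants $c,c'\ge0$.* □

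## IV. Main results

All results in this section are proved in Appendix C. The first is the converse to the duality in [1].

**Theorem 4.1** *An admissible intrinsic linkage is consistent if and only if there is a constant $c>0$ such that, for all sources and families,*

$$L_z(\mathcal P)=\frac{c}{|\mathcal P|-1}\Big[\sum_{C\in\mathcal P}H(\mathsf Z_C)-H(\mathsf Z_{\bigcup\mathcal P})\Big]. \tag{4.1}$$

*It is then strongly consistent, and both algorithms return the info-clustering dendrogram scaled by $c$.* □

For instance, Han's dual total correlation, Wyner's common information, and the Rényi divergence of positive order $\alpha\neq1$ from the product of the marginals are admissible and intrinsic. None of them can be made consistent by a positive factor depending on the number of blocks.

A general linkage may also use the cluster sizes or the dependence between individual variables. The next theorem shows that submodularity remains necessary in this generality.

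**Theorem 4.2** *For an admissible linkage $L$, the following are equivalent.*

- *(a) $L$ is strongly consistent.*
- *(b) $L$ is consistent and monotone.*
- *(c) There is one size weight $g$ and, for each source $z$, a submodular function $f_z$ with $f_z(\emptyset)=0$, such that $L_z=\Delta f_z/\Delta g$.* □

In two natural classes the numerator can be identified as well.

**Corollary 4.3**

1. *An admissible linkage that depends only on the joint distribution of the block variables and on the block sizes is strongly consistent iff $L=\Delta h/\Delta g$ for a size weight $g$.*
2. *On symmetric nonnegative similarity matrices $w$, let $L_w(\mathcal P)=\sum\ell(\mathcal P;i,j)\,w_{ij}$. Here the sum is over the pairs in different blocks, and the coefficients are positive and invariant under renaming. Then $L$ is strongly consistent iff $\ell(\mathcal P;i,j)=1/\Delta g(\mathcal P)$ for a size weight $g$.* □

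Since $g$ is convex, the normalization $\Delta g$ cannot increase when a block grows. In these classes, strong consistency therefore rules out normalizations that penalize large clusters, as average linkage does. Normalizations that favor large clusters are possible, and they give hierarchies other than info-clustering.

**Example 2** Take $L=\Delta h/\Delta g$ with $g(s)=1/s$, and the source of Example 1. The best pair has linkage $4$, the three singletons have $33/8$, and the weakest bipartition has $30/7$. Since $4<33/8<30/7$, both algorithms join all three variables in one step. Info-clustering forms $\{1,2\}$ first. □

Steps involving more than two clusters cannot be avoided.

**Theorem 4.4** *If both algorithms, and the absence of ties in Definition 2.3, are restricted to families of two blocks, then no admissible linkage is consistent.* □

Finally, we characterize the MMI itself, which is not additive. Let $M$ assign a real number to every source with at least two variables, invariantly under renaming and relabeling. Put $M^*(\mathsf Z_V):=\max_{C\subseteq V,\,|C|\ge2}M(\mathsf Z_C)$. Let $\mathsf Z_{V/C}$ be the source in which $\mathsf Z_C$ is treated as one variable.

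**Theorem 4.5** *The MMI is the only such $M$ that satisfies*

- *(i) $M(\mathsf X,\mathsf Y)=I(\mathsf X;\mathsf Y)$;*
- *(ii) $\min\{M(\mathsf Z_C),M(\mathsf Z_{V/C})\}\le M(\mathsf Z_V)\le M(\mathsf Z_{V/C})$ for $C\subsetneq V$ with $|C|\ge2$;*
- *(iii) $M(z+z')\ge M(z)+M(z')$ and $M^*(z+z')\le M^*(z)+M^*(z')$.* □

**Example 3** Both inequalities in (iii) are needed. Let $M_1$ be the minimum mutual information across a bipartition. It satisfies (i), (ii) and the first inequality. Let $M_2$ be the largest $\gamma$ such that all variables can be joined by binary merges, each having mutual information at least $\gamma$. It satisfies (i) and (ii). It also satisfies the second inequality, because $M_2^*$ is the largest pairwise mutual information. On $e_{12}+e_{13}+e_{23}$ we have $M_1=2$ and $M_2=1$, whereas the MMI is $3/2$. □

## V. Conclusion

Among admissible intrinsic linkages, the agreement of divisive and agglomerative clustering determines both the entropy and the normalization used in info-clustering. Among all admissible linkages, agreement under every tie-breaking rule forces a weighted PSP of a submodular function. We have not classified non-additive linkages, of which single linkage is one, nor non-intrinsic linkages that are consistent without being strongly consistent.

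## Appendix A: Properties of ratio linkages

Let the family $\mathcal P'$ arise from $\mathcal P$ by merging disjoint subfamilies $\mathcal S_1,\dots,\mathcal S_r$, where $r\geq1$. We call $\mathcal P'$ a *proper coarsening* of $\mathcal P$. Then $\Delta f(\mathcal P)=\Delta f(\mathcal P')+\sum_j\Delta f(\mathcal S_j)$, and likewise for $g$. Whenever $\Delta g>0$, and for arbitrary $f$, it follows that

$$R(\mathcal P)\text{ is an average, with positive weights, of }R(\mathcal P'),R(\mathcal S_1),\dots,R(\mathcal S_r). \tag{A.1}$$

For a linkage and a family $\mathcal Q$ of at least three blocks, we use three numbers throughout:

- $t$ is the linkage of $\mathcal Q$;
- $m$ is the maximum linkage of a proper subfamily of $\mathcal Q$;
- $d$ is the minimum linkage of a proper coarsening of $\mathcal Q$.

**Lemma A.1** *For a ratio with $\Delta g>0$ and arbitrary $f$, we have $m\le d$ iff $m\le t$. In that case $t\le d$, and the inequality is strict if $m<t$.* □

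PROOF Suppose $m\le d$, and merge a subfamily attaining $m$. By (A.1), $t$ is an average of $m$ and a number at least $d$, so $t\ge m$. Now suppose $m\le t$. For any proper coarsening $\mathcal P'$, the number $t$ is an average of $R(\mathcal P')$ and numbers at most $m$. Hence $R(\mathcal P')\ge t$, strictly if $m<t$. ■

PROOF (PROPOSITION 3.1) By submodularity, $\Delta f$ is nonnegative and does not decrease when a new index is added to a block. By convexity, $\Delta g$ does not increase. So $R$ is monotone. In particular, if $B\subseteq\bigcup\mathcal S$ meets every block of a family $\mathcal S$, then

$$\rho(B)\le R(\mathcal S). \tag{A.2}$$

For part 1, let $\mathcal P$ attain $\rho(C)$, and let $\mathcal S$ consist of its blocks that meet $B$. If $R(\mathcal S)>R(\mathcal P)$, then $\mathcal S\neq\mathcal P$, and merging $\mathcal S$ would improve $\mathcal P$ by (A.1). Thus $\rho(B)\le R(\mathcal S)\le\rho(C)$.

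For part 2, first consider a divisive run. A cluster $C$ has height $\rho(C)$. Each non-singleton child $C'$ has $\rho(C')\ge\rho(C)$, since otherwise splitting $C'$ as well would improve the split of $C$, by (A.1). Let $C$ be the smallest cluster containing $i$ and $j$, and let $B$ be any set containing them. The smallest cluster $C''\supseteq B$ contains $C$, and its children split $B$. Hence $\rho(B)\le\rho(C'')\le\rho(C)$, and so $\rho(C)=u(i,j)$.

Next consider an agglomerative run, and suppose that it merges $\mathcal S$ into $C$ at height $\gamma$. Take a subfamily of the new partition that contains $C$. Replacing $C$ by the blocks of $\mathcal S$ gives a previously available subfamily, whose linkage is at most $\gamma$. By (A.1), the new subfamily also has linkage at most $\gamma$. So the successive heights do not increase.

We claim that $\rho(C)=\gamma$. By induction, every non-singleton child of $C$ has $\rho\ge\gamma$. If $\rho(C)<\gamma$, part 1 shows that an optimal family for $C$ splits no child, so it is a proper coarsening of $\mathcal S$. All subfamilies of $\mathcal S$ have linkage at most $\gamma=R(\mathcal S)$. By Lemma A.1, that coarsening has linkage at least $\gamma$, a contradiction. Thus every agglomerative hierarchy is also a divisive one, which proves part 2.

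For part 3, splitting a block into a family $\mathcal S$ changes the objective by $\Delta f(\mathcal S)-\gamma\Delta g(\mathcal S)$. This change must be positive, so every non-singleton block has $\rho>\gamma$. Merging a subfamily $\mathcal S$ cannot lower the objective, so $R(\mathcal S)\le\gamma$. By (A.2), every set meeting two or more blocks has $\rho\le\gamma$. ■

## Appendix B: From consistency to the ratio form

Throughout this appendix, $L$ is admissible and consistent. For real weights $w_{ij}\ge0$ on the pairs of $V$, define

$$L_{z+w}(\mathcal P):=L_z(\mathcal P)+\sum_{ij}w_{ij}L_{e_{ij}}(\mathcal P). \tag{B.1}$$

For integer weights this is the linkage of an actual source. By (A2), the coefficient of $w_{ij}$ is positive if $i$ and $j$ lie in different blocks of $\mathcal P$, and is zero otherwise. To *put weight $x$ between* two blocks is to add $x$ to $w_{ij}$ for one pair with an index in each. We write $z=0$ for the constant source.

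**Lemma B.1** *For every $z+w$ and every family $\mathcal Q$, some run of each algorithm on $\bigcup\mathcal Q$, with the blocks of $\mathcal Q$ treated as indivisible, produces the same hierarchy. Moreover, after enough keys are added inside the blocks, some agglomerative run from the singletons of $\bigcup\mathcal Q$ passes through $\mathcal Q$.* □

PROOF We may assume $V=\bigcup\mathcal Q$. Suppose first that $\mathcal Q$ consists of singletons. Distinct families give distinct affine functions of $w$ in (B.1), since different sets of coefficients are nonzero. So $w$ is a limit of rational nonnegative vectors $w'$ at which all linkages are distinct.

If $q$ is a common denominator of $w'$, then $qz+qw'$ is an actual source without ties, and its linkage is $qL_{z+w'}$. The algorithms agree on it. There are finitely many possible runs, so both runs are constant along a subsequence. Their optimality conditions are weak inequalities, which persist in the limit $w$.

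For general $\mathcal Q$, add a large integer weight to every pair inside a block. Call a family *coarse* if its blocks are unions of blocks of $\mathcal Q$. Call it *cutting* if two indices from one block of $\mathcal Q$ lie in different blocks of it. The linkages of coarse families are unchanged, and every cutting family now has a larger linkage than every coarse family.

Take a common hierarchy for the new weights. A split of a union of blocks of $\mathcal Q$ is either coarse or cutting. Hence the divisive run uses only coarse splits until it reaches the blocks of $\mathcal Q$, and these are all clusters. In the agglomerative run, the pieces of any incomplete block form an available cutting family. So all blocks are completed before any coarse merge occurs. The parts of the two runs above $\mathcal Q$ are as required. ■

**Lemma B.2** *For every $z+w$ and every family $\mathcal Q$ of at least three blocks, $t>m$ implies $t\le d$, and $t<d$ implies $t\ge m$. In particular, $m=d$ implies $t=m$.* □

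PROOF Take the common hierarchy of Lemma B.1. If $t>m$, agglomeration merges $\mathcal Q$ in one step. So $\mathcal Q$ is an optimal split, and $t\le d$. If $t<d$, division splits into $\mathcal Q$ in one step. So $\mathcal Q$ is an optimal merge, and $t\ge m$. ■

Let $a,b,c$ denote the sizes of disjoint blocks $A,B,C$. For $i\in A$ and $j\in B$, define

$$N(a,b):=\frac1{L_{e_{ij}}(A,B)},\qquad K(A,B):=N(a,b)\,L(A,B). \tag{B.2}$$

By invariance, $N$ is well defined and symmetric. Putting weight $x$ between $A$ and $B$ increases $K(A,B)$ by $x$. The next two lemmas assume that

$$N(a+b,c)\le N(a,c)\qquad\text{for all }a,b,c\ge1. \tag{B.3}$$

We verify this condition in Appendix C wherever it is needed.

**Lemma B.3 (Chain rule)** *Under (B.3), the expression $N(a,b)+N(a+b,c)$ is symmetric in $a,b,c$. For every source,*

$$\big[N(a,b)+N(a+b,c)\big]\,L(A,B,C)=K(A,B)+K(A\cup B,C). \tag{B.4}$$

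*Hence the right side is symmetric in $A,B,C$.* □

PROOF Let $\tau_{AB},\tau_{AC},\tau_{BC}$ be the coefficients in $L(A,B,C)$ of weights between the indicated blocks. Start from $z=0$. Put weight $N(a,b)$ between $A$ and $B$, and weight $N(a+b,c)$ between $A$ and $C$. Then $L(A,B)=L(A\cup B,C)=1$. By (B.3), the other pairs have linkage at most $1$ and the other bipartitions have linkage at least $1$. So $m=d=1$, and Lemma B.2 gives

$$\tau_{AB}N(a,b)+\tau_{AC}N(a+b,c)=1.$$

Exchanging the roles of $A$ and $B$ shows that $\tau_{AC}=\tau_{BC}$. Since the blocks may be taken in any order, all three coefficients have a common value $\tau$. Then $1/\tau=N(a,b)+N(a+b,c)$, which proves the first claim.

Now take any source. Put a large weight $s$ between $A$ and $C$, and the same weight between $B$ and $C$. Put weight $x$ between $A$ and $B$, chosen so that

$$L(A,B)=L(A\cup B,C)=:\gamma.$$

Then $\gamma=2s/N(a+b,c)+O(1)$ and $x=\gamma N(a,b)+O(1)$, so $x\ge0$ for large $s$. By (B.3), the other two pairs have linkage at most $\gamma/2+O(1)$. The other two bipartitions have linkage at least

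$$\frac{x+s}{N(a,b)}+O(1)=\gamma+\frac{s}{N(a,b)}+O(1).$$

For large $s$ we therefore have $m=d=\gamma$, and so $L(A,B,C)=\gamma$. This is (B.4) for the weighted source. The weights contribute $x+2s$ to each side, so (B.4) holds for the original source. ■

**Lemma B.4** *Under (B.3), there are a size weight $g$ and set functions $f_z$, with $f_z(\emptyset)=0$, such that $L_z=\Delta f_z/\Delta g$. Moreover,*

$$N(a,b)=g(a)+g(b)-g(a+b),\qquad K(A,B)=f_z(A)+f_z(B)-f_z(A\cup B), \tag{B.5}$$

*and $N(a,1)\to g(1)$ as $a\to\infty$. If $N$ is constant, so is $g$.* □

PROOF *The size weight.* By (B.3), the sequence $N(r,1)$ is non-increasing, with a limit $\beta\ge0$. Define

$$g(s):=\beta s-\sum_{r=1}^{s-1}N(r,1).$$

This is constant if $N$ is. Lemma B.3 gives $N(a,b+1)=N(a,b)+N(a+b,1)-N(b,1)$, so the first identity in (B.5) follows by induction on $b$.

The increments $\beta-N(s,1)$ of $g$ are nonpositive and non-decreasing, and they tend to zero. Thus $g$ is non-increasing and convex, and $g(b)=\lim_{a\to\infty}N(a,b)\ge0$. If $g(b)=0$, then $g(2b)=0$ and $N(b,b)=0$, which is impossible. So $g$ is a size weight.

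*The set function.* Let $f_z$ vanish on sets of size at most one, and put

$$f_z(\{i_1,\dots,i_s\}):=-\sum_{r=2}^sK(\{i_1,\dots,i_{r-1}\},\{i_r\}).$$

By the symmetry of $K$ and Lemma B.3, exchanging two adjacent indices does not change this sum. So $f_z$ is well defined. The same induction as for $N$ gives the second identity in (B.5).

Let $R:=\Delta f_z/\Delta g$. Extend $R$ to $z+w$ by adding to the numerator the total weight between different blocks. By (B.4) and (B.5), $L=R$ on families of two or three blocks.

*Induction on the number of blocks.* Let $\mathcal Q$ have $k\ge4$ blocks, and assume that $L=R$ on all families with fewer blocks. Then $L$ and $R$ give the same values of $m$ and $d$. The difference

$$\varphi(z+w):=L_{z+w}(\mathcal Q)-R_{z+w}(\mathcal Q)$$

equals $\varphi(z)$ plus a linear function of $w$ that does not depend on $z$. By Lemmas A.1 and B.2, it vanishes whenever $m=d$.

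We first show that the linear function is zero. Start from $z=0$, and order the blocks arbitrarily as $C_1,\dots,C_k$, with sizes $c_1,\dots,c_k$. For each $r\ge2$, put weight

$$N(c_1+\dots+c_{r-1},\,c_r)$$

between $C_r$ and any one earlier block. Call the result a *weighted tree*. By (B.5), its total weight telescopes to $\Delta g(\mathcal Q)$, so $R(\mathcal Q)=1$.

Let $\mathcal S$ be a subfamily. The edge of its first block does not lie inside $\mathcal S$. By (B.3), the edge of any later block $C_r\in\mathcal S$ has weight at most $N(c',c_r)$, where $c'$ is the total size of the earlier blocks of $\mathcal S$. These bounds telescope to $\Delta g(\mathcal S)$, so $R(\mathcal S)\le1$.

Equality holds for $\{C_1,C_2\}$, so $m=1$. Lemma A.1 gives $d\ge1$, and merging $C_1$ with $C_2$ gives $d=1$ by (A.1). Hence $\varphi$ vanishes on every weighted tree.

Any block can be placed last and attached to any other block, with the same weight. Therefore two pairs of blocks that share a block have the same coefficient in $\varphi$. All these coefficients are thus equal. They are zero because $\varphi$ vanishes on a weighted tree. Weights that do not join two blocks of $\mathcal Q$ affect neither $L(\mathcal Q)$ nor $R(\mathcal Q)$. So $\varphi(z+w)=\varphi(z)$.

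It remains to find, for a given $z$, weights at which $m=d$. Let $w^0$ be the average of $k$ weighted trees, one star centered at each block. A proper subfamily contains no edge of a star centered outside it. So $w^0$ has $m<1=R(\mathcal Q)<d$, by Lemma A.1. Consequently $z+sw^0$ has $m<d$ for large $s$.

Now increase the weight between $C_1$ and $C_2$. Then $m\to\infty$, while $d$ stays bounded, because the coarsening that merges $C_1$ and $C_2$ is unaffected. By continuity, $m=d$ at some point. Hence $\varphi(z)=0$. ■

## Appendix C: Proofs of main results

Suppose that Lemma B.4 applies. For a non-empty set $A$ and distinct $i,j\notin A$, put

$$\delta:=K(A,\{j\})-K(A\cup\{i\},\{j\})=f_z(A)+f_z(A\cup\{i,j\})-f_z(A\cup\{i\})-f_z(A\cup\{j\}). \tag{C.1}$$

This is symmetric in $i$ and $j$. It is unaffected by weights between $A$ and $\{i\}$, or between $A$ and $\{j\}$.

If $O$ is a block of constant variables, then $K(\cdot,O)=0$ by (A2), and the chain rule gives

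$$K(A\cup O,B)=K(A,B). \tag{C.2}$$

So we may *pad* $A$ with new constant variables without changing $K$ or $\delta$.

To prove that every $f_z$ is submodular, it suffices to show that $\delta\le0$ always holds. The remaining case $A=\emptyset$ of submodularity reads $K(\{i\},\{j\})\ge0$, and it follows by taking $A$ to be one constant variable.

**Lemma C.1** *In the setting of Lemma B.4, suppose that every $f_z$ is submodular and that $L$ depends only on the block variables and block sizes. Then $L=\Delta h/\Delta g$.* □

PROOF Let $\kappa(\mathsf X;\mathsf Y)$ be $K(\{1\},\{2\})$ for the source $(\mathsf X,\mathsf Y)$. In any source, we may move a whole block variable to one index of its block and make the other indices constant. This does not change $L$. So (C.2) gives $K(A,B)=\kappa(\mathsf Z_A;\mathsf Z_B)$. Writing $\mathsf{XY}$ for the pair $(\mathsf X,\mathsf Y)$, the chain rule becomes

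$$\kappa(\mathsf X;\mathsf Y)+\kappa(\mathsf{XY};\mathsf W)=\kappa(\mathsf X;\mathsf W)+\kappa(\mathsf{XW};\mathsf Y).$$

Let $\Phi(\mathsf X):=\kappa(\mathsf X;\mathsf X)$. Taking $\mathsf Y=\mathsf X$ gives $\kappa(\mathsf{XW};\mathsf X)=\Phi(\mathsf X)$. Taking $\mathsf W=\mathsf{XY}$ then gives

$$\kappa(\mathsf X;\mathsf Y)=\Phi(\mathsf X)+\Phi(\mathsf Y)-\Phi(\mathsf{XY}).$$

The left side is nonnegative by submodularity, and it vanishes for independent variables by (A2). Proposition 3.2 gives $\Phi=cH+c'H_0$ with $c,c'\ge0$.

Let $(\mathsf S,\mathsf Y)$ take each of the values $(1,0),(1,1),(2,0),(2,1)$ with probability $\epsilon$, and the value $(0,0)$ otherwise. Let $\mathsf X:=\min\{\mathsf S,1\}$. Submodularity gives $\kappa(\mathsf X;\mathsf Y)\le\kappa(\mathsf{XS};\mathsf Y)=\kappa(\mathsf S;\mathsf Y)$. As $\epsilon\to0$ the Shannon terms vanish, leaving

$$c'\log\tfrac43\le c'\log\tfrac65.$$

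Hence $c'=0$. A key has $K=1$, so $c=1$ and $\kappa$ is the mutual information. Finally, $\Delta f_z(\mathcal P)=\sum_{r\geq2}K(C_1\cup\dots\cup C_{r-1},C_r)=\Delta h(\mathcal P)$, where $C_1,C_2,\dots$ are the blocks of $\mathcal P$. ■

PROOF (THEOREM 4.1) Sufficiency and the last assertion follow from Proposition 3.1. For necessity, $N$ is constant because $L$ is intrinsic. So Lemma B.4 applies with constant $g$, and we rescale $L$ to make $g\equiv1$. By Lemma C.1, it remains to show that $\delta\le0$.

Suppose that $\delta>0$ in (C.1). Let $B=\{i\}$ and $C=\{j\}$, and let $D$ consist of one new constant variable. Put $\epsilon:=\delta/4$ and take $\gamma$ large. Add weights so that $K(A,B)=\gamma$ and $K(A,C)=\gamma+\epsilon$. Then

$$K(A\cup C,B)=\gamma-\delta,\qquad K(A\cup B,C)=\gamma+\epsilon-\delta.$$

Put weight $\gamma-2\epsilon$ between $B$ and $D$, and weight $2\epsilon$ between $A$ and $D$. The subfamilies of $\{A,B,C,D\}$ now have linkages

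$$\begin{gathered}L(A,C)=\gamma+\epsilon,\qquad L(A,B)=L(A,B,D)=\gamma,\qquad L(B,D)=\gamma-2\epsilon,\\ L(A,B,C)=\gamma+\tfrac{\epsilon-\delta}2,\qquad L(A,B,C,D)=\gamma+\tfrac{\epsilon-\delta}3,\end{gathered}$$

and the other five have linkage at most $\gamma/2+O(1)$. So agglomeration first merges $A$ and $C$. By Lemma B.1, some optimal split of the four blocks keeps $A$ and $C$ together. The splits that do so have linkages

$$\begin{gathered}L(A\cup C,B,D)=L(A\cup C,B\cup D)=\gamma-\tfrac\delta2,\\ L(A\cup B\cup C,D)=\gamma,\qquad L(A\cup C\cup D,B)=2\gamma-\tfrac{3\delta}2.\end{gathered}$$

All of these exceed $L(A\cup B\cup D,C)=\gamma-\tfrac{3\delta}4$, a contradiction. ■

PROOF (THEOREM 4.2) Proposition 3.1 shows that (c) implies (a) and (b).

*(b) implies (c).* Monotonicity applied to a single key gives (B.3), so Lemma B.4 applies. Monotonicity also gives

$$\frac{K(A,\{j\})}{N(a,1)}\le\frac{K(A\cup\{i\},\{j\})}{N(a+1,1)}.$$

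Pad $A$ so that $a\to\infty$. The numerators stay fixed, and both denominators tend to $g(1)>0$. Hence $\delta\le0$.

*(a) implies (c).* We first observe that no actual source has blocks with

$$L(A,B)=L(A,C)\ge L(B,C)\quad\text{and}\quad L(A\cup B,C)<L(A,C). \tag{C.3}$$

Such blocks would have $d<m$, and hence $t\le m$ by Lemma B.2. Restrict the source to $A\cup B\cup C$ and add keys inside the blocks. By Lemma B.1, some agglomerative run reaches $\{A,B,C\}$. It may then merge $A$ with either $B$ or $C$. These choices join $A$ to $C$ at the different heights $L(A\cup B,C)$ and $L(A,C)$, contradicting (a).

Next we verify (B.3). Suppose that $N(a+b,c)>N(a,c)$. Start from $z=0$, and put the weights

$$(1+\eta)N(a,b)\ \text{ between }A,B;\qquad N(a,c)\ \text{ between }A,C;\qquad y\ \text{ between }B,C. \tag{C.4}$$

For small $|\eta|$ and small $y\ge0$, we have $d\le L(A\cup B,C)<1\le m$. The common hierarchy of Lemma B.1 therefore does not join all three blocks at once, since that would require $m\le t\le d$.

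Its first merge is thus $\{A,B\}$ when $\eta>0$ and $\{A,C\}$ when $\eta<0$. In each case the corresponding bipartition is an optimal split. Letting $\eta\to0$ from both sides gives

$$\frac{N(a,c)+y}{N(a+b,c)}=\frac{N(a,b)+y}{N(a+c,b)}\qquad\text{for all small }y\ge0. \tag{C.5}$$

Comparing the coefficients of $y$, and then the constant terms, gives $N(a,b)=N(a,c)$. But then the source with one key between $A$ and $B$ and one between $A$ and $C$ satisfies (C.3). This proves (B.3), so Lemma B.4 applies.

Finally, suppose that $\delta>0$ in (C.1) for a source $z$. Superpose $z$ with the source obtained by interchanging $\mathsf Z_i$ and $\mathsf Z_j$. Then add equal, large numbers of keys between $A$ and $\{i\}$ and between $A$ and $\{j\}$. The resulting source has

$$K(A,\{i\})=K(A,\{j\})=:\lambda>\max\{0,K(\{i\},\{j\})\},\qquad K(A\cup\{i\},\{j\})=\lambda-2\delta.$$

Pad $A$. Since $N(a,1)\le N(1,1)$, the first condition of (C.3) holds with $B=\{i\}$ and $C=\{j\}$. Since $N(a,1)\to g(1)>0$, the second holds for large $a$. This contradiction shows that $\delta\le0$. ■

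PROOF (COROLLARY 4.3) Necessity in part 1 follows from the preceding proof and Lemma C.1. For part 2, the verification of (B.3) and the arguments of Appendix B with $z=0$ involve only weights on pairs. They apply unchanged to similarity matrices, and show that $L_w(\mathcal P)$ is the total weight between blocks divided by $\Delta g(\mathcal P)$. Sufficiency in the two parts follows from Proposition 3.1, with $f=h$ and with $f(C)=-\sum_{\{i,j\}\subseteq C}w_{ij}$, respectively. ■

PROOF (THEOREM 4.4) Suppose that the restricted algorithms are consistent. Lemma B.1 holds for them with the same proof. Three blocks can never be joined at once, so the weights (C.4) give (C.5) for all $a,b,c$. Thus $N(a,b)=N(a,c)$ always holds, and by symmetry $N$ is constant.

Now take $2(e_{12}+e_{13}+e_{23})+3e_{14}$. Agglomeration must first merge $1$ and $4$. The bipartition that isolates $4$ cuts weight $3$, and every other bipartition cuts weight at least $4$. So division must first separate $1$ from $4$, contradicting Lemma B.1. ■

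PROOF (THEOREM 4.5) The MMI satisfies (i) and the upper bound in (ii) by definition. If $I(\mathsf Z_C)>I(\mathsf Z_V)$, then no optimal partition splits $C$, by Proposition 3.1. In that case $I(\mathsf Z_V)=I(\mathsf Z_{V/C})$, which gives the lower bound in (ii). For (iii), the MMI is a minimum of additive functions. By Proposition 2.1, its maximum over subsets is a maximum of additive functions.

For uniqueness, use induction on $n=|V|$, the case $n=2$ being (i). Let $n\ge3$, and define $m$ and $d$ from the linkage $I_{\mathcal P}$ and the family of singletons of $V$. With $C$ ranging over the proper subsets of size at least two,

$$m=\max_CI(\mathsf Z_C),\qquad d=\min_CI(\mathsf Z_{V/C}),$$

where the first identity uses Proposition 2.1. By (ii) and the induction hypothesis, both $M(\mathsf Z_V)$ and $I(\mathsf Z_V)$ lie in $[\min\{m,d\},d]$. So they are equal when $m\ge d$.

Call a source *flat* if $m\le d$. By Lemma A.1, this means that $J_{\mathrm T}(\mathsf Z_C)\le J_{\mathrm T}(\mathsf Z_V)$ for every $C$. Hence superpositions of flat sources are flat. On flat sources we have $I=J_{\mathrm T}$ by Lemma A.1, and $M=M^*$ because $M\ge m$. The two inequalities in (iii) therefore make $\psi:=M-I$ additive on flat sources. We have already shown that $\psi=0$ when $m=d$.

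Let $z$ be flat. For a finite-valued variable $\mathsf U$, let $u_{ij}$ be the source in which $i$ and $j$ observe $\mathsf U$ and the other variables are constant. Consider

$$z':=z+(n-1)u_{12}.$$

For this source, $m-d$ is a continuous function of $H(\mathsf U)$. It is nonpositive at $H(\mathsf U)=0$ and tends to infinity with $H(\mathsf U)$. Choose $\mathsf U$ so that $m=d$. Then $z'$ is flat and $\psi(z')=0$. For every spanning tree $T$ on $V$, the *tree source* $\sum_{ij\in T}u_{ij}$ has $m=d=H(\mathsf U)$, so it too is flat with $\psi=0$.

Identify edges and trees with their incidence vectors. Two edges that share a vertex differ by the difference of two spanning trees, obtained by attaching that vertex as a leaf in the two ways. Hence the difference of any two edges is an integer combination of spanning trees. Fix a spanning tree $T$, and let $e$ be the edge $12$. Then

$$(n-1)e=T+\sum_{e'\in T}(e-e')$$

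is also an integer combination of spanning trees. Moving the negative terms to the left gives superpositions $s$ and $s'$ of tree sources such that $(n-1)u_{12}+s=s'$, up to relabeling values. Thus $z'+s=z+s'$, up to relabeling. Additivity on flat sources gives $\psi(z)=\psi(z')=0$, which completes the induction. ■
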